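# The cost of eliminating partial communication in dynamic epistemic logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modality for partial (topic-based) communication can be eliminated in favour of distributed knowledge. This paper determines the cost of doing so, with the length of a formula measured by its syntax tree. For a fixed finite set of agents, a formula of length $N$ with $n$ communication modalities and $d$ knowledge modalities has a static equivalent of length $2^{nd/2+O(N)}$. With at least two agents and an unbounded supply of atoms, the leading term $nd/2$ is optimal, even over finite S5 models. A lower bound of $2^{\Omega(N^2)}$ holds already for two agents, one atom and one repeated topic, so the worst-case cost is $2^{\Theta(N^2)}$. If the numbers of agents and atoms may both grow with $n$, the optimal leading term is $nd$.

## 1 Introduction

Epistemic logic (Hintikka 1962) describes what agents know by means of relations between possible worlds, and dynamic epistemic logic adds modalities for actions that change these relations. Many such modalities come with *reduction axioms*, which rewrite every dynamic formula as a static one. Public announcements (Plaza 1989) are the standard example. Their elimination costs at most $2^{O(N)}$ symbols for a formula of length $N$, and an exponential cost is unavoidable (Lutz 2006; French et al. 2011, 2013).

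Velázquez-Quesada (2022) gives reduction axioms for three actions of communication *between agents*. In two of them the senders reveal everything they know, and the modality can be removed without lengthening the formula. In the third, *partial communication*, the senders reveal only what they know about a topic $\chi$. Galimullin and Velázquez-Quesada (2023) go on to study its invariance and model checking, and compare it with public announcements. The reduction axioms for this action are expensive: $n$ acts placed before $d$ nested knowledge modalities produce $3^{nd}$ copies of the innermost formula.

This paper shows how far that translation can be improved.

- For a fixed set of agents, length $2^{nd/2+O(N)}$ is always enough (Theorem 1).
- With at least two agents and $n+2$ atoms, and for odd $d\ge3$, some formulas of length $O(n+d)$ need length $2^{n(d-1)/2}$ (Theorem 2).
- With at least two agents, one atom and one fixed topic, some formulas of length $N$ need length $2^{\Omega(N^2)}$ (Theorem 3). Hence, unlike public announcements, partial communication has no translation of length $2^{O(N)}$.
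- With $n+2$ agents and $n+1$ atoms, the optimal leading term of the exponent is $nd$ (Theorems 1 and 4).

The lower bounds apply to every equivalent static formula, however it is obtained. They require equivalence only over finite S5 models.

Section 2 fixes the setting. Section 3 presents the improved translation, and Section 4 proves the lower bounds for two agents and compares them with the literature. Section 5 lets the number of agents grow, and Section 6 closes. Propositions are proved where they are stated, and theorems in the appendix.

## 2 Basic system

Fix a finite non-empty set $A$ of agents and a non-empty countable set $P$ of atoms. A *group* is a non-empty subset of $A$.

**Definition 1 (Model).** A *model* $M=\langle W,R,V\rangle$ has a non-empty set $W$ of worlds, a binary relation $R_i$ on $W$ for each $i\in A$, and a valuation $V:P\to\wp(W)$. Put $R_G:=\bigcap_{i\in G}R_i$, with $R_\emptyset:=W\times W$. The model is *S5* if every $R_i$ is an equivalence relation.

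**Definition 2 (Languages).** The language $\mathcal L_!$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi\mid[S_\varphi!]\varphi,$$
with $p\in P$, $G$ a group and $S\subseteq A$. Its *static* part $\mathcal L_D$ omits the last clause. Write $K_i$ for $D_{\{i\}}$, $\hat K_i$ for $\neg K_i\neg$, and $[a_\chi!]$ for $[\{a\}_\chi!]$.

The *length* $|\varphi|$ is the number of nodes in the syntax tree. In particular, $|D_G\varphi|=1+|\varphi|$ and $|[S_\chi!]\varphi|=1+|\chi|+|\varphi|$. The numbers of occurrences of communication and knowledge modalities in $\varphi$, including those inside topics, are $\mathrm n(\varphi)$ and $\mathrm d(\varphi)$.

**Definition 3 (Semantics; Velázquez-Quesada 2022).** Atoms and connectives are interpreted as usual, and $D_G$ is the box of $R_G$. Let $\sim_\chi$ relate the worlds of $M$ that agree on $\chi$. The model $M^{S_\chi!}$ replaces each $R_i$ with $R_i\cap(R_S\cup{\sim_\chi})$, and
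$$(M,w)\Vdash[S_\chi!]\varphi\quad\text{iff}\quad(M^{S_\chi!},w)\Vdash\varphi.$$

The new relation of a group $G$ is therefore
$$R_G^{S_\chi!}=R_{G\cup S}\cup(R_G\cap{\sim_\chi}).\tag{1}$$

**Pseudo-models.** It is often convenient to specify the relations of groups directly, a standard device for distributed knowledge (cf. Fagin et al. 1992; Ågotnes and Wáng 2017). A *pseudo-model* has a primitive relation $R_G$ for each group, subject to $R_H\subseteq R_G$ whenever $G\subseteq H$. It is *S5* if all these are equivalence relations. Formulas are interpreted as before, with (1) defining the update. Every model is a pseudo-model.

The next proposition allows lower bounds to be proved on pseudo-models. Its construction is additive secret sharing.

**Proposition 1.** *For every finite S5 pseudo-model $M$ there are a finite S5 model $M'$ and a surjection $f$ from the worlds of $M'$ to those of $M$ such that $v$ and $f(v)$ always satisfy the same formulas of $\mathcal L_!$. Moreover, $R'_Gvv'$ implies $R_Gf(v)f(v')$.*

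*Proof.* Let $Z$ be the integers modulo $|W|$. For each group $G$ choose $g_G:W\to Z$ such that $g_G(w)=g_G(u)$ iff $R_Gwu$. The worlds of $M'$ are the pairs $(w,s)$ in which $s=(s_{G,i})_{i\in G\subseteq A}$ has entries in $Z$ and $\sum_{i\in G}s_{G,i}=g_G(w)$ for every group $G$. Two pairs are $R'_i$-related iff they agree on $s_{G,i}$ for all $G\ni i$. Put $f(w,s):=w$, and give $(w,s)$ the atoms of $w$.

If $(w,s)$ and $(u,s')$ are $R'_H$-related, then $g_H(w)=g_H(u)$, so $R_Hwu$. Conversely, suppose $R_Hwu$ and let $(w,s)$ be given. For $G\subseteq H$ one has $g_G(w)=g_G(u)$. For every other $G$, change one entry $s_{G,i}$ with $i\notin H$ so that the sum becomes $g_G(u)$. This gives a world $(u,s')$ that is $R'_H$-related to $(w,s)$.

Thus $f$ is a bounded morphism for all group relations. By (1), a bounded morphism that preserves the truth value of $\chi$ remains one after both structures are updated with $S_\chi!$. Induction on formulas, for all bounded morphisms simultaneously, completes the proof. ∎

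**Conversations.** A *conversation* is a sequence $\sigma=(S_1,\chi_1)\cdots(S_m,\chi_m)$. Write $[\sigma]$ for its sequence of modalities, $M^\sigma$ for the result of performing it, and $\sigma_{<j}$ for its first $j-1$ acts. Let $v_j(w)\in\{0,1\}$ be the truth value of $\chi_j$ at $(M^{\sigma_{<j}},w)$, and put
$$S(w,u):=\bigcup\{S_j\mid v_j(w)\ne v_j(u)\}.$$

**Proposition 2.** *In every pseudo-model, $R^\sigma_Gwu$ iff $R_{G\cup S(w,u)}wu$.*

*Proof.* By (1), the relation $R^{S_\chi!}_G$ coincides with $R_G$ on pairs that agree on $\chi$, and with $R_{G\cup S}$ on the others. Apply this to each act, from the last to the first. ∎

## 3 Translating with *memory*

The translation of Velázquez-Quesada (2022) removes modalities from the inside out. Its central axiom makes $[S_\chi!]D_G\varphi$ equivalent to
$$D_{G\cup S}\varphi'\;\wedge\;\big(\chi\to D_G(\chi\to\varphi')\big)\;\wedge\;\big(\neg\chi\to D_G(\neg\chi\to\varphi')\big),$$
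where $\varphi'=[S_\chi!]\varphi$.

**Example 1.** Suppose an atom occurs at modal depth $d$ in a static formula $\alpha$. Pushing one act through $\alpha$ creates $3^d$ copies of this occurrence, all at depth $d$. A conversation of $n$ acts therefore creates $3^{nd}$ copies.

Two savings are possible. First, Proposition 2 handles a whole conversation at once: choose a group $H\supseteq G$, and distinguish cases only on the topics whose senders are not all in $H$. Second, the values of these topics are then *known* at the next world, so the next modality need not distinguish cases on them again. Each topic thus causes branching at most at every second modality.

**Theorem 1.** *Let $\varphi\in\mathcal L_!$, with $N=|\varphi|$, $n=\mathrm n(\varphi)$ and $d=\mathrm d(\varphi)$. Over all models, $\varphi$ is equivalent to a static formula of length at most*
$$4^N\cdot\min\big\{\,2^{\,n(d+1)/2+|A|d},\ \ 2^{\,n(d+1)}\big\}.$$

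## 4 What *no* translation can do

With one agent, communication leaves every model unchanged. In this section, $A$ contains two distinct agents $a$ and $b$.

### 4.1 Towers

**Graphs.** A *graph* is a finite bipartite multigraph, with *$a$-vertices* on one side and *$b$-vertices* on the other, whose edges are labelled by sets of atoms. It defines an S5 pseudo-model whose worlds are the *edges*, with the labels giving the valuation. For $i\in\{a,b\}$, two edges are $R_{\{i\}}$-related iff they share their $i$-vertex. Every other group, including $\{a,b\}$, gets the identity.

By (1), the act $a_\chi!$ splits each $b$-class into its $\chi$-part and its $\neg\chi$-part. It changes nothing else.

**Definition 4 (Tower).** Let $C$ be a finite non-empty set of *colours*, let $*\notin C$, and let $h\ge1$. A *tower of height $h$ over $C$* is a graph with

- $b$-vertices $x_k^i$, for $1\le k\le h$ and $i\in C\cup\{*\}$,
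- $a$-vertices $y_k^{i,c}$, for $0\le k\le h$, $i\in C\cup\{*\}$ and $c\in C$,

and possibly further, *outer* vertices. Apart from edges between outer vertices, its edges are the following.

- **Links.** For $1\le k\le h$, one edge joins $x_k^i$ to $y_{k-1}^{j,c}$, *except when $i=c$ and $j=*$*. Its label depends only on $c$.
- **Rungs.** For $1\le k\le h$, the vertex $y_k^{i,c}$ is joined to $x_k^i$ by one edge for each label in a fixed non-empty set of labels.
- **Ports.** The vertex $y_k^{i,c}$ may be joined to outer $b$-vertices. If $k\ge1$, the labels and outer endpoints of these edges do not depend on $i$.

So $x_k^*$ has all possible links, while $x_k^c$ lacks exactly one. To detect the missing link, a formula must distinguish $y_{k-1}^{*,c}$ from every $y_{k-1}^{j,c}$ with $j\in C$. The aim is to show that it needs a separate piece of syntax for each $c$. The difficulty is that the relations are symmetric: a formula can move up the tower as well as down, and might in this way use one subformula for several colours.

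**Sensitivity.** Fix a tower. Modalities other than $K_a$ and $K_b$ act as the identity on it, so they can be erased from static formulas. Assume this has been done.

An *$i$-formula* has the form $K_i\theta$. Its value at an edge depends only on the edge's $i$-vertex, so it can be evaluated at $i$-vertices. Its *children* are the maximal occurrences of modal subformulas in $\theta$, and each is an *$a$-child* or a *$b$-child*. Since $\theta$ is a Boolean combination of atoms and children:

> (★) The value of $\theta$ at an edge is determined by the edge's label, the values of the $a$-children at its $a$-vertex, and the values of the $b$-children at its $b$-vertex.

**Definition 5 (Sensitive, critical, separator).** Let $c\in C$.

- An $a$-formula is *$(k,c)$-sensitive* if its values at $y_k^{*,e}$ and $y_k^{c,e}$ differ for some $e\in C$.
- For $k\geq1$, a $b$-formula is *$(k,c)$-sensitive* if its values at $x_k^*$ and $x_k^c$ differ. It is *$(k,c)$-critical* if, in addition, it has no $(k,c)$-sensitive child.
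- A *$k$-separator* is a finite list of $a$-formulas containing a $(k,c)$-sensitive member for every $c\in C$. Its length is the sum of the lengths of its members.

**Proposition 3.** *Let $1\le k\le h$, and let $K_a\theta$ be $(k,c)$-sensitive. Then it has a $(k,c)$-sensitive child, or else $k<h$ and it has a $(k+1,c')$-sensitive child for some $c'\in C$.*

*Proof.* Suppose neither holds, and take $e\in C$. Every edge at one of $y_k^{*,e}$ and $y_k^{c,e}$ has a counterpart at the other. For a rung, take the rung with the same label. For a port, take a port with the same label and outer endpoint. For a link, take the link to $x_{k+1}^*$.

The $a$-children agree at $y_k^{*,e}$ and $y_k^{c,e}$. The $b$-children agree at $x_k^*$ and $x_k^c$ and, if $k<h$, are constant on the vertices $x_{k+1}^i$. By (★), $\theta$ has the same value at an edge and at its counterpart. Thus $K_a\theta$ agrees at $y_k^{*,e}$ and $y_k^{c,e}$ for every $e$, a contradiction. ∎

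**Proposition 4.** *Let $1\le k\le h$, and let $K_b\theta$ be $(k,c)$-critical.*

1. *Its $a$-children form a $(k-1)$-separator.*
2. *If it is also $(k,e)$-sensitive, with $e\ne c$, then it has a $(k,e)$-sensitive $b$-child. In particular, it is not $(k,e)$-critical.*

*Proof.* Let $\lambda$ be the link between $x_k^*$ and $y_{k-1}^{*,c}$. The other edges at $x_k^*$ correspond bijectively to the edges at $x_k^c$. A link corresponds to the link with the same $a$-vertex, and a rung at $y_k^{*,c'}$ to the equally labelled rung at $y_k^{c,c'}$. No child is $(k,c)$-sensitive, so by (★) the formula $\theta$ agrees on corresponding edges. Yet $K_b\theta$ differs at the two vertices. Hence $\theta$ fails at $\lambda$ and holds at every other edge at $x_k^*$.

For item 1, take $j\in C$. The link between $x_k^*$ and $y_{k-1}^{j,c}$ satisfies $\theta$ and has the same label and $b$-vertex as $\lambda$. By (★), some $a$-child differs at $y_{k-1}^{*,c}$ and $y_{k-1}^{j,c}$.

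For item 2, $K_b\theta$ fails at $x_k^*$ and so holds at $x_k^e$. Since $e\ne c$, there is a link between $x_k^e$ and $y_{k-1}^{*,c}$. It satisfies $\theta$ and has the same label and $a$-vertex as $\lambda$. By (★), some $b$-child differs at $x_k^*$ and $x_k^e$. ∎

**Proposition 5.** *Consider a tower of height $h$ over $C$. Suppose that, for all $c,e\in C$, a static formula $\psi$ holds at all edges at $y_h^{*,e}$ and fails at all edges at $y_h^{c,e}$. Then $|\psi|\ge|C|^h$.*

*Proof.* The formula $K_a\psi$ is by itself an $h$-separator. It is therefore enough to prove, by induction on $k$, that every $l$-separator with $k\le l\le h$ has length at least $2|C|^k$. For $k=0$, a separator contains a modal formula, so its length is at least 2.

Let $k\ge1$. Among all $l$-separators with $k\le l\le h$, choose one of least length. Call it $\Gamma$, and fix its $l$.

*Step 1: no modal subformula in $\Gamma$ is sensitive at a level above $l$.* Otherwise take an innermost such subformula $\mu$, and say that it is $(l',c)$-sensitive with $l'>l$. By Proposition 3, $\mu$ is not an $a$-formula. So it is $(l',c)$-critical, and by Proposition 4.1 its $a$-children form an $(l'-1)$-separator. This separator is shorter than $\Gamma$, and $l'-1\ge k$, contradicting the choice of $\Gamma$.

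*Step 2: each colour has its own critical occurrence.* The modal occurrences in $\Gamma$ form a forest under the child relation. For each $c\in C$, start at an $(l,c)$-sensitive member of $\Gamma$. Keep moving to an $(l,c)$-sensitive child as long as there is one, *choosing a $b$-child whenever possible*. Let $\mu_c$ be the occurrence at which this walk stops.

By Step 1 and Proposition 3, $\mu_c$ is a $b$-formula, so it is $(l,c)$-critical. By Proposition 4.2, the occurrences $\mu_c$ are pairwise distinct.

*Step 3: the $a$-children of these occurrences do not overlap.* Suppose that $e\ne c$ and that an $a$-child of $\mu_e$ lies within an $a$-child $\alpha$ of $\mu_c$. The two children have different parents, so $\mu_e$ itself lies within $\alpha$. The walk for $e$ therefore moves from $\mu_c$ to $\alpha$. But then $\mu_c$ is $(l,e)$-sensitive, and by Proposition 4.2 the walk would have chosen a $b$-child instead.

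By Proposition 4.1, the $a$-children of each $\mu_c$ form an $(l-1)$-separator, whose length is at least $2|C|^{k-1}$ by the inductive hypothesis. By Step 3, these $|C|$ lengths can be added. ∎

The proof uses connectives only through (★). It remains valid if the static language has $\leftrightarrow$, or any other Boolean connectives, as primitives.

### 4.2 Talking about *many* topics

For distinct atoms $p_1,\dots,p_n,q,r$, define
$$\alpha_0:=\hat K_aq,\qquad\alpha_{k+1}:=K_a\big(r\to\hat K_b(\neg r\wedge\alpha_k)\big),\qquad\varphi_{n,h}:=[a_{p_1}!]\cdots[a_{p_n}!]\,\alpha_h.$$
The formula $\varphi_{n,h}$ has $n$ communication modalities, $d=2h+1$ knowledge modalities, and length $O(n+d)$.

**Theorem 2.** *Let $n,h\ge1$, and assume at least two agents and $n+2$ atoms. Every static formula equivalent to $\varphi_{n,h}$ over finite S5 models has length at least $2^{nh}=2^{n(d-1)/2}$.*

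For fixed $A$, Theorem 1 now shows that the shortest static equivalent has length $2^{nd/2\pm O(n+d)}$. By Example 1, the inside-out translation has length at least $3^{nd}$. When $n$ and $d$ are both large, this exceeds the cube of the optimum.

### 4.3 Talking about *one* topic

Theorem 2 uses more and more atoms, while counting each as one symbol. These atoms can be avoided by exploiting an observation of Velázquez-Quesada (2022): partial communication is not idempotent, since an act can change the truth set of its own topic. In a suitable model, one topic takes over the roles of $p_1,\dots,p_n$ in turn.

With a single atom $p$, define
$$\begin{aligned}
\mathsf{pure}&:=K_ap\vee K_a\neg p, &\mathsf{hot}&:=\mathsf{pure}\wedge\mathsf{both}\wedge\hat K_a\neg\mathsf{both},\\
\mathsf{both}&:=\hat K_bK_ap\wedge\hat K_bK_a\neg p,\qquad&\chi&:=\mathsf{hot}\vee(p\wedge\neg\mathsf{pure}\wedge\hat K_a\hat K_b\mathsf{hot}).
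\end{aligned}$$
Then put
$$\beta_0:=\hat K_a\mathsf{both},\qquad\beta_{k+1}:=\hat K_a\Big(\neg p\wedge K_b\neg\mathsf{pure}\wedge K_b\big(\neg p\to\hat K_a(p\wedge\hat K_b\beta_k)\big)\Big).$$
The formula $\xi_{n,h}:=[a_\chi!]^n\beta_h$ performs the same act $n$ times and has length $O(n+h)$.

**Theorem 3.** *Let $n,h\ge1$, and assume at least two agents. Every static formula equivalent to $\xi_{n,h}$ over finite S5 models has length at least $2^{nh}$.*

**Corollary 1.** *Fix a finite set of at least two agents, a non-empty set of atoms, and a class of models containing all finite S5 models. Over this class, the maximum length of a shortest static equivalent of a formula of length at most $N$ is $2^{\Theta(N^2)}$.*

*Proof.* Use Theorem 1 with $n,d\le N$, and Theorem 3 with $n=h$ proportional to $N$. ∎

### 4.4 Other lower bounds in the literature

The closest results concern public announcements. Lutz (2006) proves an exponential gap over arbitrary models, and French et al. (2011, 2013) prove one over S5 with four agents. Van Ditmarsch et al. (2014) obtain one over arbitrary models with one agent and one atom. None of these can be raised beyond $2^{O(N)}$: relativising a static formula to a static announcement multiplies their lengths, up to a constant factor, and induction then gives an exponential translation. Larger gaps are known for languages with other resources, such as first-order quantifiers (Hella and Vilander 2019).

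Many such proofs use the formula-size games of Adler and Immerman (2003). Proposition 5 instead looks for disjoint subformulas directly. Its use of a unique counterexample is related to the usual selection of witnesses in modal logic. Long distinguishing formulas within one finite model also appear in Figueira and Gorín (2010).

Theorems 2 and 3 extend in two ways. First, the target language may contain the *full* communication modalities of Velázquez-Quesada (2022). Such a modality, with senders $S$, is removed by changing each $D_G$ in its scope to $D_{G\cup S}$, which does not increase length.

Second, consider the model that Proposition 1 builds from a graph. Worlds related by $R'_G$, for $G$ other than $\{a\}$ and $\{b\}$, are copies of the same edge. So in this model too, each act $a_\chi!$ merely cuts $b$'s links between $\chi$-worlds and $\neg\chi$-worlds. The same lower bounds therefore hold for the action of telling $b$ whether $\chi$, and hence for arrow update logic (Kooi and Renne 2011).

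## 5 Coda: *many* speakers

The first bound of Theorem 1 depends on the number of agents, and this dependence cannot be removed. Take $A=\{a_1,\dots,a_n,b_0,b_1\}$ and atoms $p_1,\dots,p_n,q$. Let $\sigma$ be the conversation $(\{a_1\},p_1)\cdots(\{a_n\},p_n)$, and put
$$\zeta_{n,d}:=[\sigma]\,\underbrace{\hat K_{b_1}\hat K_{b_0}\hat K_{b_1}\cdots}_{d\text{ modalities}}\,q.$$

**Theorem 4.** *Let $n\ge2$ and $d\ge1$. With these $n+2$ agents and $n+1$ atoms, every static formula equivalent to $\zeta_{n,d}$ over finite S5 models has length at least $2^{nd}/(2n+2)^d$.*

The second bound of Theorem 1 gives $2^{nd+O(n+d)}$, so the leading term is again exact. The proof assigns a different branch of the formula to each of many words of modalities. This follows the arguments of French et al. (2013) and Schnoor (2014) for unions of relations.

## 6 Summary and further research lines

For a fixed set of at least two agents, eliminating partial communication costs $2^{\Theta(N^2)}$ in the worst case, over arbitrary models and over S5 models alike. With an unbounded supply of atoms, the optimal leading term of the exponent is $nd/2$ for a fixed set of agents, and $nd$ when each act may have its own sender. Some questions remain.

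- The bounds do not determine the leading term when the number of agents is a small constant fraction of $n$.
- The lower bounds concern formulas written out in full. If equal subformulas may be shared, the translation of Appendix A.1 with its second list has size $N\cdot2^{O(n)}$, since a call is determined by a subformula occurrence and a record. Public announcements provide a limited form of sharing. Does $2^{\Omega(N^2)}$ remain necessary when they are allowed in the target language?

## A Appendix

### A.1 Proof of Theorem 1

**Records and cases.** Let $\sigma=(S_1,\chi_1)\cdots(S_m,\chi_m)$. A *record* is a partial function $\rho$ from $\{1,\dots,m\}$ to $\{0,1\}$. Write $|\rho|$ for the size of its domain and $\rho_{<j}$ for its restriction to indices below $j$. A world $w$ *fits* $\rho$ if $v_j(w)=\rho(j)$ throughout $\operatorname{dom}\rho$.

Given a group $G$ and a record $\rho$, consider two lists of triples $(H,\rho',\pi)$, called *cases*.

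- **First list.** For $G\subseteq H\subseteq A$, put $J_H:=\{j\mid S_j\not\subseteq H\}$. Include $(H,\rho\cup\pi,\pi)$ for each such $H$ and each $\pi:J_H\to\{0,1\}$ compatible with $\rho$.
- **Second list.** For all total records $\rho'\supseteq\rho$ and $\pi$, include $(H,\rho',\pi)$ with $H=G\cup\bigcup\{S_j\mid\rho'(j)\ne\pi(j)\}$.

Each list has the following property.

> (†) If $w$ fits $\rho$, then $R_G^\sigma wu$ iff, for some case $(H,\rho',\pi)$, the world $w$ fits $\rho'$, the world $u$ fits $\pi$, and $R_Hwu$.

For the second list this is Proposition 2. For the first, suppose $R_G^\sigma wu$ and take $H=G\cup S(w,u)$. Then $R_Hwu$, and $v_j(w)=v_j(u)$ for $j\in J_H$, so these common values give $\pi$. Conversely, if $w$ and $u$ both fit a record with domain $J_H$, then $S(w,u)\subseteq H$. Hence $R_Hwu$ implies $R_G^\sigma wu$.

**Translation.** Fix either list. Define static formulas $T(\varphi,\sigma,\rho)$ as follows. Atoms are unchanged, $T$ commutes with $\neg$ and $\wedge$, and
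$$T([S_\chi!]\varphi,\sigma,\rho):=T(\varphi,\sigma(S,\chi),\rho).$$
For a record $\pi$ and $j\in\operatorname{dom}\pi$, let $L_j^\pi$ be $T(\chi_j,\sigma_{<j},\pi_{<j})$ if $\pi(j)=1$, and its negation otherwise. Then $T(D_G\varphi,\sigma,\rho)$ is the conjunction, over all cases $(H,\rho',\pi)$, of
$$\neg\Big(\bigwedge_{j\in\operatorname{dom}\rho'\setminus\operatorname{dom}\rho}L_j^{\rho'}\ \wedge\ \neg D_H\neg\Big(\bigwedge_{j\in\operatorname{dom}\pi}L_j^\pi\ \wedge\ \neg T(\varphi,\sigma,\pi)\Big)\Big),\tag{2}$$
with empty conjunctions omitted. Every recursive call decreases $(|[\sigma]\varphi|,|\varphi|)$ lexicographically, so $T$ is well defined.

**Correctness.** The claim is that, whenever $w$ fits $\rho$,
$$(M,w)\Vdash T(\varphi,\sigma,\rho)\quad\text{iff}\quad(M^\sigma,w)\Vdash\varphi.$$
Argue by induction along the recursion. Only the clause for $D_G$ needs attention.

Suppose a world fits a record $\pi$ outside some $I\subseteq\operatorname{dom}\pi$. Then it satisfies $\bigwedge_{j\in I}L_j^\pi$ iff it fits $\pi$. Indeed, if it fits $\pi$, the inductive hypothesis makes every conjunct true. If it does not, let $j$ be the least index of disagreement. Then $j\in I$ and the world fits $\pi_{<j}$, so the inductive hypothesis makes $L_j^\pi$ false.

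Consequently, (2) says that if $w$ fits $\rho'$, then every $R_H$-successor of $w$ that fits $\pi$ satisfies $\varphi$ in $M^\sigma$. The claim follows from (†). With $\sigma$ and $\rho$ empty, it gives a static equivalent of $\varphi$.

**Length.** Let $n$ be the number of communication modalities in the original formula. Associate with a call $T(\varphi,\sigma,\rho)$ the numbers
$$\ell:=|[\sigma]\varphi|,\qquad\delta:=\mathrm d([\sigma]\varphi),\qquad\nu:=\mathrm n([\sigma]\varphi),\qquad\kappa:=\nu-|\rho|.$$
In every call, $|\rho|\le m\le\nu\le n$. Put
$$B(\delta,\kappa):=\begin{cases}2^{(|A|+n/2)\delta+\kappa/2}&\text{for the first list,}\\2^{n\delta+\kappa}&\text{for the second list.}\end{cases}$$
The claim is that the call returns a formula of length at most $4^\ell B(\delta,\kappa)$. For atoms and connectives this follows from $B\ge1$ and the monotonicity of $B$. The clause for $[S_\chi!]$ changes none of the four numbers.

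Consider a call on $D_G\varphi$ and a case $(H,\rho',\pi)$. Every call in (2) has parameters
$$\delta'\le\delta-1,\qquad\kappa'\le\nu-|\pi|.$$
This is clear for $T(\varphi,\sigma,\pi)$. For the calls on topics, note that $\operatorname{dom}\rho'\supseteq\operatorname{dom}\pi$. Passing to $[\sigma_{<j}]\chi_j$ removes at least $m-j+1$ communication modalities and at most that many entries of the record.

Put $B_\pi:=B(\delta-1,\nu-|\pi|)$. The lengths $\ell_j:=|[\sigma_{<j}]\chi_j|$ are distinct positive integers below $\ell-1$, and $\ell\ge2$. So (2), together with one connecting $\wedge$, has length at most
$$B_\pi\Big(6+4^{\ell-1}+2\sum_j(2+4^{\ell_j})\Big)\le B_\pi\,(6+2\cdot4^{\ell-1})\le4^\ell B_\pi.$$
It remains to check that the sum of $B_\pi$ over all cases is at most $B(\delta,\kappa)$.

- In the first list there are at most $2^{|A|}$ groups $H$. Each has $2^s$ cases, where $s=|J_H\setminus\operatorname{dom}\rho|$ is at most both $\kappa$ and $|J_H|$. The bound follows from
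$$s+\frac{\nu-|J_H|}2\le\frac{\kappa+|J_H|}2+\frac{\nu-|J_H|}2\le\frac{\kappa+n}2.$$
- The second list has $2^{2m-|\rho|}$ cases, and $(2m-|\rho|)+(\nu-m)=m+\kappa\le n+\kappa$.

The initial call has $(\ell,\delta,\kappa)=(N,d,n)$, which gives both bounds. ∎

### A.2 Proof of Theorem 2

Take a tower of height $h$ over $C=\wp(\{1,\dots,n\})$, specified as follows.

- The links at $y_k^{j,c}$ have label $\{p_t\mid t\in c\}$.
- The rung labels are the sets $\{r\}\cup\{p_t\mid t\in e\}$, for $e\in C$.
- Each $y_0^{*,c}$ has a port labelled $\{q\}$ to an outer vertex of its own. There are no other ports or outer vertices.

After the $n$ acts, two edges are $b$-related iff they share their $b$-vertex and agree on $p_1,\dots,p_n$. The claim is that, in the updated structure, $\alpha_k$ holds at $y_k^{i,c}$ iff $i=*$.

For $k=0$ this follows from the position of the $q$-edges. For the inductive step, the $r$-edges at $y_{k+1}^{i,c}$ are its rungs, one for each $e\in C$. The $\neg r$-edges that are $b$-related to the rung for $e$ are the links from $x_{k+1}^i$ to the vertices $y_k^{j,e}$. By the inductive hypothesis, one of them satisfies $\alpha_k$ iff the link with $j=*$ exists, that is, iff $i\ne e$. This holds for every $e\in C$ iff $i=*$.

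By Proposition 1, a static formula equivalent to $\varphi_{n,h}$ over finite S5 models agrees with it on this tower. Proposition 5 gives it length at least $|C|^h=2^{nh}$. ∎

### A.3 Proof of Theorem 3

**The tower.** Again take height $h$ and $C=\wp(\{1,\dots,n\})$. All links have label $\{p\}$, and the rung labels are $\{p\}$ and $\emptyset$. The outer part and the ports are as follows.

- There is a path $f_0,z_0,f_1,z_1,\dots,f_n,z_n$, with $b$-vertices $f_t$ and $a$-vertices $z_t$. The edges at $z_t$ have label $\{p\}$ if $t$ is even, and $\emptyset$ otherwise. For $1\le t\le n$, let $\varepsilon_t$ be the edge between $z_{t-1}$ and $f_t$.
- A further $b$-vertex $g$ is joined to two $a$-vertices of degree one, by edges labelled $\{p\}$ and $\emptyset$ respectively.
- Each $y_k^{i,c}$ has a port to $f_t$ for every $t\in c$. In addition, $y_0^{i,c}$ has a port to $g$ if $i=*$, and to $f_0$ otherwise. All ports have label $\emptyset$.

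Every $y$-vertex has both a $p$-edge and a $\neg p$-edge, and the acts never change $a$'s relation. Hence $\mathsf{pure}$ always holds exactly at the edges whose $a$-vertex is outer.

**The conversation.** The following holds after $t-1$ acts, for $1\le t\le n+1$.

> Each of $\varepsilon_1,\dots,\varepsilon_{t-1}$ forms a $b$-class by itself, and no other splitting has occurred at outer $b$-vertices.

This is trivial for $t=1$. Assume it for $t$. A $b$-class satisfies $\mathsf{both}$ iff it contains a pure $p$-edge and a pure $\neg p$-edge. So $\mathsf{both}$ holds exactly at the edges at $g$ and at $f_t,\dots,f_n$.

Suppose $t\le n$. The only outer $a$-vertex with both an edge satisfying $\mathsf{both}$ and an edge falsifying it is $z_{t-1}$. Thus $\mathsf{hot}$ holds at $\varepsilon_t$ alone, and $\hat K_b\mathsf{hot}$ holds exactly at the edges at $f_t$. It follows that $\chi$ holds exactly at $\varepsilon_t$ and at the $p$-edges of the vertices $y_k^{i,c}$ with $t\in c$. The latter edges all end at $x$-vertices. So the only effect of the next act at outer vertices is to detach $\varepsilon_t$, as required.

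Say that a link or $p$-rung at $y_k^{i,c}$ has colour $c$, and that every $\neg p$-rung has colour $\emptyset$. The description of $\chi$ gives three facts about the structure after all $n$ acts.

1. Two edges at the same $x$-vertex are $b$-related iff they have the same colour.
2. The formula $\mathsf{both}$ holds exactly at the edges at $g$.
3. Every port is $b$-related to a pure edge, and no link or rung is.

**The formulas $\beta_k$.** The claim is that, in this final structure and for $k\le l\le h$,
$$\beta_k\text{ holds at }y_l^{i,c}\quad\text{iff}\quad l=k\text{ and }i=*.$$
For $k=0$ this follows from fact 2.

For the inductive step, let $l\ge k+1$. By fact 3, the only edge at $y_l^{i,c}$ satisfying $\neg p\wedge K_b\neg\mathsf{pure}$ is its $\neg p$-rung. By fact 1, the $\neg p$-edges $b$-related to this rung are the $\neg p$-rungs at $y_l^{i,e}$, for all $e\in C$. So $\beta_{k+1}$ holds at $y_l^{i,c}$ iff, for every $e\in C$, some $p$-edge at $y_l^{i,e}$ is $b$-related to an edge satisfying $\beta_k$.

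The $a$-vertex of the latter edge is a $y$-vertex of level at least $l-1\ge k$. By the inductive hypothesis it must have the form $y_k^{*,e'}$. This forces $l=k+1$, forces the $p$-edge to be a rung, and by fact 1 forces $e'=e$. Thus the condition for $e$ holds iff $l=k+1$ and there is a link between $x_{k+1}^i$ and $y_k^{*,e}$. Such a link exists for every $e$ iff $i=*$, which proves the claim.

Take $k=l=h$. As in Appendix A.2, Propositions 1 and 5 give the bound $2^{nh}$. ∎

### A.4 Proof of Theorem 4

**Words.** A *letter* is a group consisting of exactly one of $b_0,b_1$ and exactly $\lfloor n/2\rfloor$ of the agents $a_t$. A *word* is a sequence $G_1,\dots,G_d$ of letters such that $b_{j\bmod2}\in G_j$ for all $j$, and $G_{j+2}\ne G_j$ for $j\le d-2$. Letters at most two positions apart in a word are therefore distinct. The number of words is at least
$$\Big(\tbinom n{\lfloor n/2\rfloor}-1\Big)^d\ge\Big(\frac{2^n}{2n+2}\Big)^d.$$

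**A pseudo-model for each word.** Its worlds are $w_k^+$ and $w_k^-$, for levels $0\le k\le d$. The atom $q$ holds only at $w_d^+$. The value of $p_t$ depends only on the level: it is false at level 0, and it changes between levels $j-1$ and $j$ iff $a_t\in G_j$.

Let $R_G$ be universal if $G$ contains neither $b_0$ nor $b_1$, and the identity if it contains both. Suppose it contains just $b_i$. For each $j\in\{1,\dots,d\}$ with $j\equiv i\pmod2$, the levels $j-1$ and $j$ form *block $j$*. Two worlds in this block are $R_G$-related iff
$$(\text{they have the same level, or }G\subseteq G_j)\quad\text{and}\quad(\text{they have the same sign, or }G_j\not\subseteq G).$$
A level in none of these blocks forms one class, and no other worlds are related. These are equivalence relations that shrink as $G$ grows, so they define a finite S5 pseudo-model.

By Proposition 2, after $\sigma$ a step from level $j-1$ to level $j$ is available to $b_{j\bmod2}$ exactly when it belongs to $R_{G_j}$, that is, when it preserves the sign. A path of $d$ steps from level 0 to level $d$ must gain one level at every step. Hence $\zeta_{n,d}$ holds at $w_0^+$ and fails at $w_0^-$.

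**A branch for each word.** Let $\psi$ be a static equivalent of $\zeta_{n,d}$ over finite S5 models. By Proposition 1, it distinguishes $w_0^+$ from $w_0^-$. Descend through its syntax tree, maintaining a level $k$ such that the current subformula distinguishes $w_k^+$ from $w_k^-$.

At a connective, some argument distinguishes the same pair. At $D_G\theta$, the two worlds cannot be $R_G$-related, which leaves two possibilities.

- The group $G$ is not a letter, and the classes of both worlds are singletons. Continue with $\theta$ at level $k$.
- $G=G_j$ for some $j\in\{k,k+1\}$. Then $\theta$ distinguishes the pair at level $j-1$ or the pair at level $j$. Continue at such a level.

The descent ends at an atom, necessarily $q$ at level $d$. Let $H_1,\dots,H_s$ be the letters on the branch, with $H_t=G_{j_t}$ as in the second item. Then $j_1=1$, $|j_{t+1}-j_t|\le1$ and $j_s=d$.

The branch determines the word. Suppose $j_1,\dots,j_t$ have been recovered, and put $j=j_t$. The indices $1,\dots,j$ have all occurred, so $G_1,\dots,G_j$ are known. The letters $G_{j-1},G_j,G_{j+1}$ are distinct where they exist. Comparing $H_{t+1}$ with the first two therefore determines $j_{t+1}$. Since $j_s=d$, all of $G_1,\dots,G_d$ are recovered in this way.

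Thus different words lead to different leaves of $\psi$, and $|\psi|$ is at least the number of words. ∎
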